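\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}

\title{Pareto-Improving Data-Sharing with Random Labels\\ and Unbalanced Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradwohl and Tennenholtz found the most profitable way for two Hotelling competitors to exchange lists of consumers without hurting any participant, assuming that their data holdings are balanced. We solve this problem without balance, for arbitrary densities and any number of firms competing in pairs, starting from any pure equilibrium. We then show that this optimum can be beaten if firms may share random labels and each consumer is protected in expectation. With positive bounded densities and unique interior best replies, labels strictly raise the profit of every firm that can send or receive data. No payments are needed, even if one firm holds all the data. Under explicit regularity and feasibility conditions, we also find the exact maximum of joint profit under a cap on consumers' realized losses. In the uniform two- and four-segment markets, the firms' gain from sharing exceeds the earlier optimum by 48\% and 26\%, and is at least 94\% of what any harmless label mechanism can achieve.
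\end{abstract}

\section{Introduction}

A firm that knows more about a consumer than its rival does can win her business with a personalized discount, even when the rival's product suits her better. Sharing data can correct such mismatches. The difficulty is to find an arrangement that everyone accepts: the firm that gives up data loses sales, and consumers may end up paying more.

\citet{GT22}, henceforth GT, showed that such arrangements exist. In their Hotelling duopoly, each firm gives the other the locations of a \emph{list} of consumers. Their main result (Propositions 8 and 9 there) identifies lists that maximize joint profit subject to harming no consumer. These lists are acceptable to both firms provided that two balance inequalities hold, which say that each firm gains more from the data it receives than it loses from the data it gives.

In this paper we drop the balance assumption, and we obtain higher profits than GT's optimum. The second step uses a broader kind of sharing. Instead of revealing a consumer's location, a firm may attach a random \emph{label} to her, and the rival posts a price for each label. As in GT's definition of a Pareto improvement, no consumer's expected utility may fall. A consumer can now be unlucky, however, so we also keep track of her largest realized loss.

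We allow any number of firms, with a Hotelling line between each pair, and measure improvements from a pure equilibrium without sharing. There are three main results.

\begin{enumerate}
\item \emph{The best lists.} For arbitrary densities, we determine the largest joint profit that lists can achieve with no firm or consumer worse off (Proposition~\ref{prop:lists}). GT's result is the two-firm case in which the firms' participation constraints can be ignored. With positive bounded densities and interior prices, lists can raise profits exactly when data can flow around a directed cycle of firms.

\item \emph{Labels beat lists.} Suppose that densities are positive and bounded and that the initial prices are interior, unique best replies. Then labels improve on the best lists for every firm that can send or receive data, and lower no consumer's expected utility (Proposition~\ref{prop:strict}). No balance, cycle or payment is needed, and realized losses can be made arbitrarily small.

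\item \emph{The best labels.} Under a regularity condition on demand, we give an explicit upper bound on joint profit for every cap on realized losses. Under a further feasibility condition, we attain it (Proposition~\ref{prop:opt}). At cap zero the bound is GT's optimum. In GT's uniform two- and four-segment markets, our mechanism is Pareto-improving and exactly optimal over a wide range of caps, and it raises the firms' gain from sharing by 48\% and 26\% at the top of that range. With no cap we do not determine the exact optimum, but we achieve at least 94\% of it in these markets (Corollary~\ref{cor:uniform}).
\end{enumerate}

\paragraph{Organization of the paper}
After discussing the literature, we set up the model in Section~\ref{sec:model}. Section~\ref{sec:warm} explains the main idea when one firm has all the data. Section~\ref{sec:lists} treats lists and Section~\ref{sec:labels} treats labels. Appendix~\ref{app:uniform} contains the computations for uniform markets. Appendix~\ref{app:general} extends the existence of Pareto-improving labels beyond the Hotelling model.

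\paragraph{Related literature}
Apart from GT, the closest work is \citet{GT23}, in which one firm has all the data and the distribution of consumers is general. Their Pareto-improving mechanism is again a list, and it relies on a payment to the data holder. That paper and \citet{CCW} also show that a firm can profit from giving data away, but there the gift raises the rival's uniform price and hurts consumers. Our mechanisms leave uniform prices unchanged. The timing of posted and personalized prices goes back to \citet{TV}.

Our labels use an idea of \citet{BBM}: a market can be divided into groups in which a seller is indifferent among several prices, and this indifference can be resolved in different ways. \citet{ALV} show that coarse disclosure to a monopolist can help consumers when all-or-nothing disclosure cannot, by pooling high-value consumers with low-value ones. \citet{HS} obtain Pareto improvements in a multiproduct monopoly by splitting off a small segment. \citet{BDW} and \citet{EGKL} study third parties that supply consumer information to competitors. In our setting the information comes from a competitor who can undercut the resulting prices, and whose own profit must be protected together with that of each consumer.

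Data exchange without money is studied by \citet{BGI} and, among competitors, by \citet{TSCM}. Those models have no consumer prices. Our pairwise form of competition is in the spirit of the spokes model of \citet{CR}, and the multiplier argument in Section~\ref{sec:lists} is standard convex duality.

\section{Model and Preliminaries}\label{sec:model}

There are $n\ge2$ firms with zero costs and a unit mass of consumers. Each pair of firms sits at the ends of its own unit interval, which may be empty of consumers. The market is covered: a consumer on the line of $i$ and $j$ buys one unit from one of these two firms. We normalize the transportation cost $t$ to $1$. If she is at distance $\theta$ from $j$, then she is willing to pay $x=1-2\theta\in[-1,1]$ more for $j$'s product than for $i$'s. We call $x$ the \emph{advantage} of $j$.

Each line carries four segments, according to which of its two firms know the consumer's location. The segments have arbitrary masses and densities. Consumers known to neither firm are \emph{anonymous}. The segment known to $i$ but not to $j$ is denoted $S_{ij}$, and $\mu_{ij}$ is the measure describing $j$'s advantage on it. If $S_{ij}$ has positive mass, we draw an \emph{arrow} $i\to j$ and call $i$ its \emph{holder} and $j$ its \emph{receiver}. For $n=2$ this is the general model of GT.

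We consider two kinds of mechanism, to which the firms commit in advance.
\begin{itemize}
\item A \emph{list mechanism} specifies a measurable set $M_{ij}\subseteq[-1,1]$ for each arrow. Firm $j$ learns the location of each $S_{ij}$ consumer with $x\in M_{ij}$. These are GT's mechanisms.
\item A \emph{label mechanism} gives each $S_{ij}$ consumer a label, or no label, at random, with a distribution that depends on her segment and location. The holder sees the label. The receiver sees the label and nothing else. Anonymous consumers have no label.
\end{itemize}
Events occur in the following order.
\begin{enumerate}
\item The mechanism is fixed.
\item The firms simultaneously post nonnegative prices: a uniform price for unlabeled consumers whom they do not know, and a price for each label they may receive.
\item A consumer arrives and her label is drawn. Each firm that knows her location makes a personalized offer, which replaces its posted price.
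\item The consumer makes her purchase.
\end{enumerate}

The last two stages have the usual Bertrand outcome. Suppose that $j$'s posted price for an $S_{ij}$ consumer is $q$, which we call her \emph{quote}. If $q\le x$, then $i$ cannot win at a positive price, and she buys from $j$. Otherwise $i$ wins at the price $q-x$, which leaves her indifferent. Thus
\begin{equation}\label{eq:pay}
j\text{ earns } q\,\mathbf 1\{q\le x\},\qquad i\text{ earns }(q-x)^+,\qquad\text{the consumer gets a constant minus }q.
\end{equation}
If both firms know her location, then \eqref{eq:pay} holds with $q=x^+$. A list can therefore be reproduced by giving each listed consumer the label $x$, priced at $x^+$. Consumers whom both firms know from the start are unaffected by any mechanism, and we ignore them.

A firm's posted prices do not affect what it earns from the consumers it knows. Posted prices thus form a pure equilibrium exactly when each firm maximizes the revenue it collects at its own posted prices. From now on, a mechanism comes with a specified pure equilibrium.

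As in GT, we fix a pure equilibrium $(p_1,\dots,p_n)$ without sharing as the \emph{baseline}. Let $D_j(r)$ be the mass of anonymous consumers who buy from $j$ at price $r$ when its rivals charge their baseline prices, and put
\[
\mu_j=\sum_{i\ne j}\mu_{ij},\qquad T_j(r)=\mu_j([r,\infty)),\qquad R_j(r)=r\big(T_j(r)+D_j(r)\big).
\]
The equilibrium condition is that $p_j$ maximizes $R_j$ for every $j$.

A firm's \emph{gain} is its expected profit minus its baseline profit, and the \emph{joint gain} is the sum over firms. A mechanism is \emph{individually rational} (IR) if all gains are nonnegative. It is \emph{harmless} if almost every consumer, given her segment and location, has at least her baseline expected utility. On $S_{ij}$ this means $\E[q\mid x]\le p_j$. A mechanism is \emph{Pareto-improving} if it is IR and harmless and strictly raises some firm's profit or total consumer welfare.

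A harmless mechanism has \emph{risk at most $\delta$} if $q\le p_j+\delta$ almost surely on every $S_{ij}$. Other consumers face no randomness, so this says that no consumer's realized loss exceeds $\delta$. Harmless lists have risk $0$.

A mechanism may change the uniform prices. The next lemma controls this possibility in our upper bounds.

\begin{lemma}\label{lem:anon}
Let $p_j'$ be the uniform price of firm $j$ in a harmless mechanism. The mass of anonymous consumers who buy from $j$ is at most $D_j(p_j')$. If this mass is positive, then $p_j'\le p_j$.
\end{lemma}

\begin{proof}
Take an anonymous consumer on the line of $i$ and $j$, for whom $j$ has advantage $x$. Her baseline utility equals that of buying from $j$ at price $\min\{p_j,p_i+x\}$. If she now buys from $j$ and is not harmed, then $p_j'\le p_j$ and $p_j'\le p_i+x$. The second inequality says that she is counted in $D_j(p'_j)$.
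\end{proof}

\section{Warm Up: One Segment}\label{sec:warm}

Suppose that firm $B$ knows every consumer, that firm $A$ knows none, and that $A$'s baseline price is $p$. The mismatched consumers are those with $0<x<p$. They prefer $A$'s product, but buy from $B$ at price $p-x$.

Listing such a consumer gives $x$ to $A$ and costs $B$ the amount $p-x$. Joint profit rises when $x>p/2$, and so GT's list is $(p/2,p]$. This has two limitations. Firm $B$ loses and must be compensated, and consumers with $x<p/2$ stay mismatched.

Labels address both. Take a unit mass of consumers with advantage $y\in(0,p)$, and group them with a mass $y/(h-y)$ of consumers with advantage $h>p$. On this group $A$ is indifferent between the prices $y$ and $h$, since
\begin{equation}\label{eq:pair}
y\Big(1+\frac{y}{h-y}\Big)=h\cdot\frac{y}{h-y}.
\end{equation}
Split the group at random. A fraction $\alpha=(p-y)/(h-y)$ gets a label priced at $h$, and the rest get a label priced at $y$. Every member's expected quote is $p$, so nobody is harmed. From each low consumer, $B$ expects $\alpha(h-y)=p-y$, exactly as before. Firm $A$ gains $y(h-p)/(h-y)>0$. The gain comes from the low consumers, who now sometimes buy the product they prefer.

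No other lottery does better than the better of these two treatments. For $0<x<p\le h$, define
\[
g(x;p,h)=\begin{cases}\dfrac{x(h-p)}{h-x}&\text{if }x\le h/2,\\[2mm] 2x-p&\text{if }x\ge h/2.\end{cases}
\]

\begin{lemma}\label{lem:point}
Let $0<p\le h$, and replace a consumer's quote $p$ by a random quote $q\ge0$ with $\E q\le p$. If $x\notin(0,p)$, the expected joint profit from her does not rise. If $x\in(0,p)$ and $q\le h$ almost surely, it rises by at most $g(x;p,h)$.
\end{lemma}

\begin{proof}
By \eqref{eq:pay}, joint profit is $\psi(q)=q$ for $q\le x$ and $\psi(q)=q-x$ for $q>x$. If $x\le0$, then $\psi(q)=q-x$ for all $q\ge0$. If $x\ge p$, then $\psi(q)\le q$ and $\psi(p)=p$. This proves the first claim.

Now let $0<x<p$, so that $\psi(p)=p-x$. If $x\ge h/2$, then $\psi\le x$ on $[0,h]$, and the rise is at most $2x-p$. If $x<h/2$, put $s=(h-2x)/(h-x)\in(0,1)$. We have
\[
\psi(q)\le x+s(q-x)\qquad\text{for }0\le q\le h.
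\]
For $q\le x$ this follows from $s\le1$. For $q>x$ it is equivalent to $x(q-x)/(h-x)\le x$. Taking expectations, the rise is at most $x-(1-s)(p-x)=x(h-p)/(h-x)$.
\end{proof}

The example ignores two issues. High consumers are in limited supply, and removing them from the unlabeled pool may change the receiver's best uniform price. We deal with both in Section~\ref{sec:labels}.

\section{Many Segments: Lists}\label{sec:lists}

\subsection{Firm-Optimal Mechanism}

A \emph{threshold mechanism} uses the lists $M_{ij}=(\tau_{ij},p_j]$, where $0\le\tau_{ij}\le p_j$, together with the baseline uniform prices. These prices remain an equilibrium: removing the listed consumers leaves $j$'s uniform revenue at $p_j$ unchanged and weakly lowers it at every other price. The mechanism is harmless, because a listed consumer is quoted $x\le p_j$. The gain of firm $j$ is
\[
\Gamma_j(\tau)=\sum_{i\ne j}\int_{\tau_{ij}}^{p_j}x\,d\mu_{ij}-\sum_{k\ne j}\int_{\tau_{jk}}^{p_k}(p_k-x)\,d\mu_{jk}.
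\]
For positive weights $\lambda=(\lambda_1,\dots,\lambda_n)$, define
\[
\Phi(\lambda)=\sum_{i\to j}\int_0^{p_j}\big(\lambda_jx-\lambda_i(p_j-x)\big)^+d\mu_{ij},
\qquad \tau_{ij}(\lambda)=\frac{\lambda_i\,p_j}{\lambda_i+\lambda_j}.
\]

\begin{proposition}\label{prop:lists}
For any densities and any baseline, the largest joint gain of a harmless IR list mechanism is
\[
\inf_{\lambda\in[1,\infty)^n}\Phi(\lambda),
\]
and a threshold mechanism achieves it. If $\lambda$ attains the infimum, then the thresholds $\tau(\lambda)$ are optimal.
\end{proposition}

A firm that would lose from GT's lists is given a larger weight, so that it shares less and receives more. For two firms, GT's balance inequalities say that $\Gamma_j(\tau(1,1))\ge0$ for both $j$. These numbers are the partial derivatives of the convex function $\Phi$ at $(1,1)$. Balance therefore means that $(1,1)$ is a minimizer, and we recover GT's thresholds $p_j/2$.

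\begin{proof}
For the upper bound, consider a harmless IR list mechanism with uniform prices $p'$ and gains $\Delta_j$. Almost all quotes on $S_{ij}$ are at most $p_j$, so $M_{ij}\subseteq[-1,p_j]$ up to a null set. Firm $j$ has three sources of profit.

First, by Lemma~\ref{lem:anon}, its uniform revenue is at most $R_j(p_j')\le R_j(p_j)$. Second, it collects $x$ from each consumer in $M_{ij}\cap(0,p_j]$, and nothing from the rest of $M_{ij}$. Third, as the holder of $S_{jk}$, it earns no more than before from any consumer, and it loses $p_k-x$ on each consumer in $M_{jk}\cap(0,p_k]$. Since all $\Delta_j\ge0$, for every $\lambda\in[1,\infty)^n$ we get
\[
\sum_j\Delta_j\le\sum_j\lambda_j\Delta_j\le\sum_{i\to j}\int_{M_{ij}\cap(0,p_j]}\big(\lambda_jx-\lambda_i(p_j-x)\big)d\mu_{ij}\le\Phi(\lambda).
\]

We now show that the bound is achieved. The expression $\lambda_jx-\lambda_i(p_j-x)$ changes sign only at $\tau_{ij}(\lambda)$, and $\mu_{ij}$ has no atoms. Hence $\Phi$ is continuously differentiable, with
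\[
\partial_j\Phi(\lambda)=\Gamma_j(\tau(\lambda))\qquad\text{and}\qquad\Phi(\lambda)=\sum_j\lambda_j\Gamma_j(\tau(\lambda)).
\]
For $\eps>0$, the function $\Phi(\lambda)+\eps\sum_j\lambda_j$ has a minimizer $\lambda^\eps$ on $[1,\infty)^n$, because $\Phi\ge0$. Write $\tau^\eps=\tau(\lambda^\eps)$. The first-order conditions give $\Gamma_j(\tau^\eps)+\eps\ge0$, with equality whenever $\lambda_j^\eps>1$. Therefore
\[
\sum_j\big(\Gamma_j(\tau^\eps)+\eps\big)=\sum_j\lambda^\eps_j\big(\Gamma_j(\tau^\eps)+\eps\big)\ge\Phi(\lambda^\eps)\ge\inf\Phi.
\]
Thresholds lie in a compact set and each $\Gamma_j$ is continuous. Any limit point of $\tau^\eps$ as $\eps\to0$ is thus IR and has joint gain at least $\inf\Phi$. If $\Phi$ has a minimizer, the same argument applies to it with $\eps=0$.
\end{proof}

For example, take two firms with $p_A,p_B\le1$, and let each $\mu_j$ have constant density $f_j$. With $w_j=f_jp_j^2$ we have $\Phi=(w_A\lambda_A^2+w_B\lambda_B^2)/(2\lambda_A+2\lambda_B)$. Balance fails when $w_A>3w_B>0$. The minimizer is then $\lambda_A=1$, $\lambda_B=\sqrt{1+w_A/w_B}-1$, and the optimal joint gain is $\sqrt{w_B(w_A+w_B)}-w_B$.

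\subsection{When Lists Help}

We say that the market has \emph{full support} if, for every arrow $i\to j$, the density of $\mu_{ij}$ on $[0,1]$ lies between two positive constants and $0<p_j<1$.

\begin{corollary}\label{cor:cycle}
Under full support, a harmless IR list mechanism with positive joint gain exists if and only if the arrows contain a directed cycle. In either case, some optimal threshold mechanism has $\tau_{ij}>0$ on every arrow.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:lists} it suffices to consider IR threshold mechanisms. Let $N$ be the set of firms that lie on, or can be reached from, a directed cycle. The other firms form an acyclic graph with no arrow coming from $N$. Going through them in topological order, we see that each receives nothing, and so by IR shares nothing. If $N$ is empty, then no sharing, $\tau_{ij}=p_j$, is optimal.

Otherwise, choose for each $j\in N$ one arrow into $j$ from $N$, and set its threshold so that a mass $\eta$ is listed. List nobody else. As $\eta\to0$ the threshold tends to $p_j$, so $j$ receives $\eta p_j-o(\eta)$ and the holder loses $o(\eta)$. For small $\eta$ this gives thresholds $\bar\tau$ with $\Gamma_j(\bar\tau)>0$ for all $j\in N$, which proves the first claim.

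Let $\Phi_N$ be the part of $\Phi$ that comes from arrows within $N$. Then $\Phi_N(\lambda)\ge\sum_{j\in N}\lambda_j\Gamma_j(\bar\tau)$, so $\Phi_N$ has a minimizer $\lambda$ on $[1,\infty)^N$. The proof of Proposition~\ref{prop:lists}, restricted to these arrows, shows that it is optimal to use $\tau(\lambda)$ on them and $\tau_{ij}=p_j$ on the others. All these thresholds are positive.
\end{proof}

\section{Many Segments: Labels}\label{sec:labels}

\subsection{Improving on the Best Lists}

With labels, a single arrow is enough.

\begin{proposition}\label{prop:strict}
Suppose that the market has full support and that $p_j$ is the unique maximizer of $R_j$ for every receiver $j$. Fix $\delta>0$ and a threshold mechanism with $\tau_{ij}>0$ on every arrow. Then there is a harmless label mechanism with risk at most $\delta$ such that, compared with the threshold mechanism,
\begin{enumerate}
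\item every consumer has at least the same expected utility, and
\item every holder and every receiver earns strictly more, while other firms earn the same.
\end{enumerate}
In particular, if there is at least one arrow, then some Pareto-improving label mechanism has a strictly larger joint gain than every harmless IR list mechanism.
\end{proposition}

The proposition applies to no sharing, to GT's mechanism, and to the optimal lists of Corollary~\ref{cor:cycle}. Its proof modifies the warm-up in two ways. First, the low price is set slightly below the low consumers' advantage. The holder's profit $(q-x)^+$ is convex in $q$, and the lottery now straddles its kink, so the holder strictly gains. Second, the holder lists a thin band of consumers just below $p_j$, which removes the receiver's temptation to cut its uniform price. A band of width $\eta$ costs the holder only $O(\eta^2)$, but it makes room for a labeled group of size proportional to $\eta$.

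\begin{proof}
Fix a receiver $j$, and write $p=p_j$ and $R=R_j$. Let $\underline\tau$ be the smallest threshold on an arrow into $j$. Choose $0<\ell<\underline\tau$ and $p<h<\min\{1,p+\delta\}$. The function $R$ is continuous, vanishes at $0$ and for large prices, and has the unique maximizer $p$. Hence
\[
\gamma:=R(p)-\sup_{r\ge h}R(r)>0,
\]
and there is an $r_0\in(0,p)$ with $R\le R(p)/2$ on $[0,r_0]$.

Let $\rho$ be the measure that spreads mass $1/\ell-1/h$ uniformly on $[\ell,\ell+d]$ and mass $1/h$ uniformly on $[h,h+d]$. Fix $d>0$ so small that $\ell+d<\underline\tau$, that $h+d<1$, and that $r\rho([r,1])$ is decreasing on both intervals. The last property holds for small $d$ because the densities grow like $1/d$. Then $r\rho([r,1])\le1$ for all $r$, with equality at $r=\ell$ and $r=h$.

Let $\eta>0$ be small and put $\eps=\eta^{3/2}$. On every arrow $i\to j$, make two changes.
\begin{enumerate}
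\item[(a)] Add $(p-\eta,p]$ to the list.
\item[(b)] Select at random a subpopulation with measure $\eps\rho$. Give each member the label $H$, priced at $h$, with probability $\alpha=(p-\ell)/(h-\ell)$. Otherwise give her the label $L$, priced at $\ell$.
\end{enumerate}
For small $\eta$, full support gives $\eps\rho\le\mu_{ij}$, and no selected consumer is listed. We do this for every receiver, with the same $\eta$, and keep the baseline uniform prices. Newly listed consumers are quoted at most $p$, and selected consumers have expected quote $p$. This proves the claims about consumers and risk.

\emph{Equilibrium.} The groups $H$ and $L$ are both distributed in proportion to $\rho$, so their prices are optimal. Let $\tilde R(r)$ be $j$'s revenue from the uniform price $r$. Let $\nu=O(\eps)$ be the mass selected from $[h,h+d]$ on all arrows into $j$, so that $\tilde R(p)=R(p)-p\nu$.

For $p<r\le h$ we have $\tilde R(r)=R(r)-r\nu\le\tilde R(p)$. For $r>h$ we have $\tilde R(r)\le R(p)-\gamma$, and for $r\le r_0$ we have $\tilde R(r)\le R(p)/2$. Both bounds are below $\tilde R(p)$ for small $\eta$.

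It remains to consider $r_0<r<p$. Let $\kappa>0$ be a lower bound on the densities. The listed consumers with $x\ge r$ have mass at least $\kappa\min\{\eta,p-r\}\ge\kappa\eta(p-r)$. Thus
\[
\tilde R(r)\le R(p)-r\nu-r_0\kappa\eta(p-r)=\tilde R(p)+(p-r)(\nu-r_0\kappa\eta).
\]
Since $\nu=O(\eta^{3/2})$, this is at most $\tilde R(p)$ for small $\eta$. So the baseline prices remain an equilibrium.

\emph{Profits.} Consider an arrow $i\to j$. The receiver weakly gains from (a). From the consumers in (b) it collects $\eps$ instead of $\eps p/h$, a strict gain.

The holder loses $O(\eta^2)$ from (a). It earns nothing on $[h,h+d]$, before or after the change. From a selected consumer with $x\in[\ell,\ell+d]$, its expected profit rises by
\[
\alpha(h-x)-(p-x)=(1-\alpha)(x-\ell).
\]
So (b) gives the holder a fixed positive multiple of $\eta^{3/2}$, which exceeds its loss for small $\eta$. Both ends of every arrow therefore gain strictly on that arrow. The last sentence of the proposition follows by starting from the optimal mechanism of Corollary~\ref{cor:cycle}.
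\end{proof}

\subsection{Firm-Optimal Mechanism}

We now ask how much labels can achieve. Call the market \emph{regular} if every receiver $j$ has $0<p_j<1$ and
\begin{equation}\label{eq:reg}
rT_j(r)\text{ is nonincreasing on }[p_j,1],\qquad rD_j(r)\le p_jD_j(p_j)\text{ for }r\le p_j.
\end{equation}
In words, a higher price does not raise revenue from the consumers known to rivals, and a price cut does not raise revenue from anonymous consumers. The second condition also holds for a firm that is not a receiver, since then $R_j(r)=rD_j(r)$. Without anonymous consumers, \eqref{eq:reg} holds whenever $R_j$ is single-peaked.

We also need enough high consumers to sustain the labeled prices. Fix a receiver and drop its index. Let $p\le h\le1$, let $0<c\le p$ with $c<h$, and put $\alpha(x)=(p-x)/(h-x)$. Call the pair $(h,c)$ \emph{feasible} if there is a $b\in(0,c]$ for which the numbers
\[
\nu=\int_0^b\frac{y}{h-y}\,d\mu(y),\qquad m=\int_0^b\frac{\alpha(y)\,y}{h-y}\,d\mu(y)
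\]
satisfy
\begin{gather}
\frac{r}{h-r}\int_r^c\alpha\,d\mu\le m\quad\text{for all }r\in(0,c),\label{eq:F1}\\
\nu\le T(h),\qquad p\nu\le R(p)-\max_r rD(r).\label{eq:F2}
\end{gather}
Condition \eqref{eq:F1} always holds for $b=c$, because $y/(h-y)$ is increasing. Without anonymous consumers, the second inequality in \eqref{eq:F2} follows from the first. In that case the single inequality $\int_0^c y/(h-y)\,d\mu\le T(h)$ is sufficient for feasibility.

\begin{proposition}\label{prop:opt}
Suppose that the market is regular, and let $\delta\in[0,\infty]$. For each receiver $j$ put
\[
h_j=\min\{p_j+\delta,1\},\qquad G_j=\int_0^{p_j}g(x;p_j,h_j)\,d\mu_j(x).
\]
\begin{enumerate}
\item Every harmless label mechanism with risk at most $\delta$ has joint gain at most $\sum_jG_j$.
\item Suppose that $(h_j,c_j)$ is feasible for each receiver $j$, and let $\tau_{ij}=c_j$. Then there is a harmless label mechanism with risk at most $\delta$ in which firm $j$ gains
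\begin{equation}\label{eq:gain}
\Gamma_j(\tau)+\int_0^{c_j}\frac{x(h_j-p_j)}{h_j-x}\,d\mu_j(x),
\end{equation}
where the integral is omitted if $j$ is not a receiver. If $c_j=\min\{p_j,h_j/2\}$ for every receiver, this mechanism attains the bound in part 1. If $c_j=p_j$ for every receiver, it is IR.
\end{enumerate}
\end{proposition}

At $\delta=0$ the bound is $\sum_j\int_{p_j/2}^{p_j}(2x-p_j)\,d\mu_j$, which is the joint gain from GT's lists. In regular markets, then, some risk is necessary to beat those lists.

The construction gives every mismatched consumer below the cutoff $c$ the lottery from Section~\ref{sec:warm}. To economize on high consumers, it merges all the labels priced at $h$ into one. Only the consumers below $b$ need to be paired with high consumers. The rest can join the merged label as long as \eqref{eq:F1} holds.

\begin{proof}
\emph{Part 1.} By Lemma~\ref{lem:anon}, firm $j$'s revenue from anonymous consumers is either zero, or at most $p_j'D_j(p_j')$ with $p_j'\le p_j$. By \eqref{eq:reg} it does not exceed its baseline value.

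Next, almost every $S_{ij}$ consumer with $x>0$ is quoted at most $1$. Indeed, $j$'s posted prices above $1$ earn nothing. They attract no consumer known to a rival, since $x\le1$, and no anonymous consumer, by Lemma~\ref{lem:anon} and $p_j<1$. If a positive mass of consumers with $x>0$ faced such prices, then $j$ would gain by replacing all of them with one small positive price.

Hence $q\le h_j$ almost surely when $x>0$. Integrating Lemma~\ref{lem:point} over the segments $S_{ij}$ gives the bound.

\emph{Part 2: the mechanism.} We keep the baseline uniform prices and treat each receiver separately, dropping its index. Let $b$, $\nu$ and $m$ witness feasibility. Define a measure $\sigma$ on $[h,1]$ by
\[
\sigma([r,1])=\min\{h\nu/r,\,T(r)\}\qquad\text{for }h\le r\le1.
\]
By \eqref{eq:F2} its total mass is $\nu$. On $[h,1]$, the difference $T(r)-\sigma([r,1])=(rT(r)-h\nu)^+/r$ is nonincreasing by \eqref{eq:reg}, and so $\sigma\le\mu$. Moreover,
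\begin{equation}\label{eq:sigma}
r\,\sigma([r,\infty))\le h\nu\qquad\text{for all }r\ge0.
\end{equation}

There is a label $H$, priced at $h$, and for each $y\in(0,p]$ there is a label $y$, priced at $y$. They are assigned as follows.
\begin{itemize}
\item A consumer with $x\in(0,c]$ gets $H$ with probability $\alpha(x)$, and the label $x$ otherwise.
\item A consumer with $x\in(c,p]$ gets the label $x$.
\item A random subpopulation with measure $\sigma$ is selected as \emph{partners}. Each partner draws $y\in(0,b]$, independently of her own location, from the distribution $\frac{y}{\nu(h-y)}\,d\mu(y)$. She is then labeled as though her advantage were $y$. (If $\nu=0$, there are no partners.)
\item Everyone else is unlabeled.
\end{itemize}
Since $\alpha(y)h+(1-\alpha(y))y=p$, the expected quote is $x$ on $(c,p]$ and $p$ elsewhere. No quote exceeds $h$. So the mechanism is harmless and has risk at most $\delta$.

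\emph{Equilibrium.} A label $y>b$ contains only consumers with advantage $y$, so its price is optimal. For each unit of such consumers, a label $y\le b$ also contains a mass $y/(h-y)$ of partners, distributed in proportion to $\sigma$. By \eqref{eq:pair}, the price $y$ earns $hy/(h-y)$ per unit. Lower prices earn less. Higher prices sell only to partners, and by \eqref{eq:sigma} they earn at most $hy/(h-y)$.

The label $H$ contains a mass $m$ of partners, distributed in proportion to $\sigma$, and the measure $\alpha\,d\mu$ on $(0,c]$. The price $h$ earns $hm$. By \eqref{eq:sigma}, no price $r\ge c$ earns more. A price $r<c$ earns $r(m+\int_r^c\alpha\,d\mu)$, which is at most $hm$ by \eqref{eq:F1}.

Finally, a uniform price $r>0$ earns
\[
\tilde R(r)=\begin{cases}
rD(r)+r\,(T(p)-\nu)&\text{if }r\le p,\\
R(r)-r\nu&\text{if }p\le r\le h,\\
\max\{rD(r),\,R(r)-h\nu\}&\text{if }r\ge h.
\end{cases}
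\]
Each expression is at most $\tilde R(p)=R(p)-p\nu$. For the first, use \eqref{eq:reg} and $\nu\le T(p)$. For the second, use $R(r)\le R(p)$. For the third, use $R(r)\le R(p)$ and \eqref{eq:F2}.

\emph{Profits.} Consumers with $x\le0$ are unaffected. Consumers with $x>p$ always buy from the receiver and pay $p$ on average, as before. Consumers in $(c,p]$ are treated as in the threshold mechanism $\tau$. From a consumer in $(0,c]$, the holder expects $\alpha(x)(h-x)=p-x$, as before, and the receiver gains $(1-\alpha(x))x=x(h-p)/(h-x)$. This proves \eqref{eq:gain}.

With $c_j=\min\{p_j,h_j/2\}$, these gains add up to $\sum_jG_j$. With $c_j=p_j$, we have $\Gamma_j(\tau)=0$ for every firm, so all gains are nonnegative.
\end{proof}

Feasibility does not depend on a special distribution. In any regular market with full support and no anonymous consumers, the bound is attained for all sufficiently small $\delta$. To see this, let $c=h/2$ with $h$ near $p$, and let $m^*(h)$ be the maximum of the left side of \eqref{eq:F1} over $r\in[0,c]$. It is continuous in $h$. Optimality of $p$ gives $r\mu([r,p])\le(p-r)T(p)$ for $r\le p$. Since $\mu((p/2,p])>0$, it follows that $m^*(p)<T(p)$. Choose $b$ so that $m=m^*(h)$. As $\alpha$ is nonincreasing, $\nu\le m^*(h)/\alpha(c)$. This is below $T(h)$ for $h$ near $p$, because $\alpha(c)\to1$.

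\subsection{Uniform Markets}

GT's main examples have two firms and uniformly distributed consumers. In the \emph{one-segment} market, one firm knows everybody. In the \emph{two-segment} market, each firm alone knows half of the consumers. In the \emph{four-segment} market, all four segments have equal mass. Each receiver's baseline price is $p=1/2$ in the first two markets and $p=2/3$ in the third.

\begin{corollary}\label{cor:uniform}
Let $k=1/2$ in the two-segment market and $k=1/4$ in the four-segment market. For every $\delta\in[0,\,0.92-p]$, the largest joint gain of a Pareto-improving label mechanism with risk at most $\delta$ is exactly
\begin{equation}\label{eq:closed}
k\left[\frac{p^2}{4}+\delta(p+\delta)\Big(\ln2-\frac12\Big)-\frac{\delta^2}{4}\right].
\end{equation}
With no cap on risk, the joint gains of harmless IR mechanisms compare as follows, in units of $t$ and rounded to five decimals.
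\begin{center}
\begin{tabular}{lccc}
\hline
Market & Best lists & Achieved by labels & Upper bound for labels\\
\hline
One segment & $0$ & $0.04649$ & $0.04829$\\
Two segments & $1/32=0.03125$ & $0.04652$ & $0.04829$\\
Four segments & $1/36\approx0.02778$ & $0.03502$ & $0.03693$\\
\hline
\end{tabular}
\end{center}
\end{corollary}

The proof is in Appendix~\ref{app:uniform}. In the one-segment market, GT's list has joint gain $1/32$, but the holder accepts it only if paid. Labels gain 48\% more with no payment.

\section{Conclusion}

Balanced data holdings are not needed for Pareto-improving data-sharing. Under full support, lists need a cycle of firms, since whoever gives data must also receive some. With unique best replies as well, labels need only a single arrow, and they strictly improve on the best lists. The cost is that consumers are protected in expectation rather than in every realization. Proposition~\ref{prop:opt} measures how much profit a given amount of such risk can buy.

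Our constructions exhibit an equilibrium, and we do not claim that it is unique. Our upper bounds concern pure equilibria and labels that the holder observes. The exact optimum with no cap on risk remains open. In the uniform markets it lies between the last two columns of the table above.

\appendix

\section{Proof of Corollary~\ref{cor:uniform}}\label{app:uniform}

For each receiver, $\mu$ has a constant density $f$, equal to $1/2$, $1/4$ and $1/8$ in the three markets. Thus $T(r)=f(1-r)$ on $[0,1]$. We have $D=0$ in the first two markets and $D(r)=f\,(5/3-r)^+$ in the third. All three markets are therefore regular. For $p\le h\le1$ we have $h/2\le p$, and
\[
\int_0^p g(x;p,h)\,dx=h(h-p)\Big(\ln2-\frac12\Big)+\frac{p^2}{4}-\frac{(h-p)^2}{4}.
\]
With $h=p+\delta$, the bound of Proposition~\ref{prop:opt} is thus \eqref{eq:closed}, where $k=1/2$ also for one segment. Taking $h=1$ gives the last column of the table. The column for lists follows from Corollary~\ref{cor:cycle} for one segment, and from Proposition~\ref{prop:lists} with $\lambda=(1,1)$ for the other two markets.

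It remains to verify feasibility for $p\le h\le0.92$. Take $b=0.36h$, and put
\[
K=\int_0^{0.36}\frac{u\,du}{1-u}=0.086287\ldots,\qquad
L=\int_0^{0.36}\frac{u\,du}{(1-u)^2}=0.116212\ldots.
\]
Then $\nu=fhK<0.08f\le T(h)$. In the four-segment market we also have
\[
R(p)-\max_r rD(r)=f\Big(\frac89-\frac{25}{36}\Big)=\frac{7f}{36}>p\nu.
\]
So \eqref{eq:F2} holds in all three markets.

Write $a=p/h\in[1/2,1]$ and $r=sh$. Condition \eqref{eq:F1} becomes
\begin{equation}\label{eq:scaled}
\frac{s}{1-s}\int_s^{c/h}\frac{a-u}{1-u}\,du\le K-(1-a)L\qquad\text{for }0<s<c/h.
\end{equation}
If $c/h\le a<1$, then $1-u\ge1-a$ in the integral, and the left side is at most
\[
\frac{s(a-s)^2}{2(1-a)(1-s)}.
\]
On $(0,a)$ this expression is maximized where $a-s=2s(1-s)$, that is, at $s_a=(3-\sqrt{9-8a})/4$. Its maximum is $U(a)=2s_a^3(1-s_a)/(1-a)$.

\emph{Two and four segments.} Take $c=h/2$. Both sides of \eqref{eq:scaled} are affine in $a$, so it suffices to check $a=1/2$ and $a=1$. At $a=1/2$,
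\[
U(1/2)<0.023<0.028<K-L/2.
\]
At $a=1$, the left side is $s(1/2-s)/(1-s)\le3/2-\sqrt2<0.0858<K$. Hence $(h,h/2)$ is feasible, and \eqref{eq:closed} is attained. By symmetry the two firms gain equally, so the mechanism is Pareto-improving. Taking $h=0.92$ gives the values in the table.

\emph{One segment.} Take $h=0.92$ and $c=p=1/2$, so that $c/h=a=25/46$. Then
\[
U(a)<0.0324<0.0332<K-(1-a)L.
\]
Hence $(h,p)$ is feasible. Proposition~\ref{prop:opt} gives a harmless IR mechanism with joint gain
\[
f(h-p)\Big(h\ln\frac{h}{h-p}-p\Big)=0.04649\ldots.
\]
This completes the proof. \qed

\section{Robustness: General Valuations}\label{app:general}

The existence of Pareto-improving labels requires neither pairwise competition nor a covered market. Suppose that a consumer has values $v\in\mathbb R^n$ for the $n$ products, gets utility $0$ if she buys nothing, and has her values known to some set of firms. The other firms offer her their posted prices, and the informed firms then compete in personalized prices. Fix a pure baseline $p$. Let $R_j(r)$ be $j$'s revenue from the uniform price $r$ when its rivals post their baseline prices.

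\begin{proposition}
Suppose that, on some segment known to $i$ but not to $j$, values have a continuous and strictly positive density on $\mathbb R^n$. Suppose also that $\sup_{r\ge h}R_j(r)<R_j(p_j)$ for every $h>p_j$. Then for every $\delta>0$ there is a harmless mechanism in which only $i$ sends labels, and only to $j$, with the following properties. Firms $i$ and $j$ strictly gain, the other firms' profits are unchanged, and no consumer's realized loss exceeds $\delta$.
\end{proposition}

\begin{proof}
The hypothesis gives $R_j(p_j)>0$, and hence $p_j>0$. Choose the unit of money so that $p_j<1$. Let $Q$ consist of the consumers in the given segment with
\[
v_j\in[1,2],\qquad x:=v_j-v_i\in[0,1],\qquad v_k\in[-2,-1]\ \text{ for all }k\ne i,j.
\]
The density of $x$ on $Q$ lies between two positive constants. No third firm can sell to these consumers. Since $v_i\ge0$, firm $j$ sells to one of them at quote $q$ exactly when $q\le x$. Since $v_j\ge1$, the option of not buying is irrelevant for $q\le1$, so \eqref{eq:pay} holds for all such quotes.

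Apply the construction in the proof of Proposition~\ref{prop:strict}, with $Q$ in the role of $S_{ij}$ and with threshold $p_j$. That proof uses three properties of $R_j$: it is maximized at $p_j$, the gap $\gamma$ is positive, and $R_j(r)\to0$ as $r\to0$. The first two hold by assumption, and the third holds because $R_j(r)\le r$. Hence $j$'s prices are optimal, both $i$ and $j$ strictly gain, and the claims about consumers hold.

Every other firm's revenue from any uniform price is unchanged, because third firms never sell to $Q$ and $i$'s uniform price is not offered there. The baseline uniform prices therefore remain an equilibrium, and third firms' profits are unchanged.
\end{proof}

\end{document}
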